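# The Price of Splitting Controls into Donors and Proxies: Limits of Proximal Synthetic Control in a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal synthetic control (SC) divides the control units into donors, which form the SC, and proxies, which identify its weights. We ask how much precision the best division can lose. We work in a Gaussian model with $r$ factors, independent errors across controls and a growing number of periods. Some controls may be eligible for only one of the two roles. Suppose that each unit's leverages in the two roles sum to at most $1-\delta$. If $\delta>0$ and $r$ is known, an estimator that does not split has asymptotic variance within a factor $6/\delta$ of a benchmark in which units serve in both roles at no cost. For the best split, the worst-case factor is $r^{\Theta(1/\delta)}$ as $r\to\infty$ for $0<\delta\le 1/20$, and $e^{\Theta(r)}$ for $\delta=0$. The lower bounds use both donor-only and proxy-only units, and they apply to every regular estimator that relies only on the proximal assumptions for the split. The polynomial upper bound comes from a new partition theorem. In particular, a Parseval frame in $\mathbb R^r$ with squared norms at most a fixed constant below $1/2$ splits into two frames whose condition numbers are polynomial in $r$.

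## 1 Introduction

A synthetic control (SC) predicts the untreated outcome of a treated unit by a weighted combination of control units (Abadie and Gardeazabal 2003; Abadie et al. 2010). When outcomes are noisy measurements of latent factors, least squares weights are generally inconsistent (Ferman and Pinto 2021).

Shi et al. (2021) resolved this problem with ideas from proximal causal inference (Miao et al. 2018). They build the SC from one set of controls, the donors, and use the remaining controls as proxies in the estimating equations. For a given split they prove that the resulting estimator of the treatment effect is asymptotically normal. They also observe that a unit exposed to spillovers can be a proxy although it cannot be a donor. Formal donor selection is left to future work. Imbens et al. (2021) treat the related problem of non-unique weights.

The two roles compete for the same units. Each unit given to the proxies makes the SC noisier, and each unit given to the donors weakens identification. One might hope that a good selection rule makes this conflict harmless whenever no unit is indispensable.

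In this paper we determine how far any selection rule can go, in a Gaussian model with $r$ factors and independent errors across controls. We give each unit a donor leverage and a proxy leverage, and assume that they sum to at most $1-\delta$. We then compare asymptotic variances with a benchmark that ignores the conflict.

- For $\delta>0$ and known $r$, an estimator that does not split loses a factor of at most $6/\delta$.
- For $0<\delta<1/4$, there are models in which every admissible split loses a power of $r$. These models contain both donor-only and proxy-only units. The exponent is at least $1/(10\delta)$ when $\delta\le1/20$.
- For every $\delta>0$, some split loses at most a power of $r$, with exponent $32/\delta$.
- At $\delta=0$ the worst-case loss is exponential in $r$.

The closest earlier work concerns partitions of a Parseval frame, that is, of vectors $v_i\in\mathbb R^r$ with $\sum_i v_iv_i^\top=I$. If the squared norms are at most $1/2$, matroid theory gives a partition into two spanning sets, with no control of their conditioning (Edmonds 1965; Bodmann et al. 2012). The solution of the Kadison–Singer problem gives condition numbers free of $r$ when the norms are small (Marcus et al. 2015). Squared norms bounded below $1/4$ suffice (Bownik et al. 2019; Leake and Ravichandran 2020), and algorithmic versions for small norms are given by Jadbabaie et al. (2026) and Kathuria (2026). For squared norms close to $1/2$, the best bound we know of in the literature is the exponential one that follows from the capacity method (Gurvits 2008; Anari and Oveis Gharan 2017). Our partition theorem gives a polynomial bound for every constant below $1/2$. It also allows the two roles to use different frames, and in that generality the order of its exponent is optimal.

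Section 2 reviews the proximal method and derives the efficiency bound for a split. Section 3 presents the unsplit estimator, the lower bound and the upper bound. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Review of proximal synthetic control methods

We observe the outcome $Y_t$ of a treated unit and the outcomes $W_{it}$ of controls $i\in[N]=\{1,\dots,N\}$. There are $n$ periods before treatment and $n$ periods after it. As in Shi et al. (2021), limits are taken as $n\to\infty$ with the units fixed. Statements about large $r$ compare these limits across models.

**Assumption 1 (Gaussian interactive fixed effects model).** The untreated outcomes are
$$Y_t(0)=\mu_0^\top\lambda_t+\varepsilon_{0t},\qquad W_{it}(0)=\mu_i^\top\lambda_t+\varepsilon_{it},$$
and $Y_t=Y_t(0)+\tau\mathbb 1(t>n)$. The factors $\lambda_t$ are independent, with law $N(0,I_r)$ for $t\le n$ and $N(\Delta,I_r)$ for $t>n$. The error vectors are centered Gaussian, i.i.d. over time and independent of the factors, with $\operatorname{Var}(\varepsilon_{it})=\sigma_i^2>0$. The errors of distinct controls are independent.

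**Assumption 2 (Eligibility).** There are known sets $\mathcal E$ and $\mathcal F$ with $\mathcal E\cup\mathcal F=[N]$ such that:

1. $W_{it}=W_{it}(0)$ whenever $t\le n$ or $i\in\mathcal E$;
2. $\operatorname{Cov}(\varepsilon_{0t},\varepsilon_{it})=0$ whenever $i\in\mathcal F$;
3. the loadings in each of $\mathcal E$ and $\mathcal F$ span $\mathbb R^r$.

Units in $\mathcal E$ are known to be free of spillovers and may be donors. Units in $\mathcal F$ are known to share no idiosyncratic shock with the treated unit and may be proxies. The case $\mathcal E=\mathcal F=[N]$ is allowed. We evaluate all variances at *reference distributions*, under which $\varepsilon_{0t}$ happens to be independent of every control's error.

A *split* is a partition of $[N]$ into donors $\mathcal D\subseteq\mathcal E$ and proxies $\mathcal Z\subseteq\mathcal F$. For $S\subseteq[N]$, let $M_S$ be the matrix with rows $\mu_i^\top$, $i\in S$, and put
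$$\Gamma_S=\sum_{i\in S}\mu_i\mu_i^\top/\sigma_i^2 .$$
The split is *admissible* if $\Gamma_{\mathcal D}$ and $\Gamma_{\mathcal Z}$ are invertible.

Shi et al. (2021) assume that $M_{\mathcal D}^\top\alpha=\mu_0$ for some $\alpha$. They estimate $\alpha$ by the generalized method of moments (GMM) from
$$E[g(W_{\mathcal Zt})(Y_t-\alpha^\top W_{\mathcal Dt})]=0,\qquad t\le n,$$
under the condition that $E[g(W_{\mathcal Zt})W_{\mathcal Dt}^\top]$ has rank $|\mathcal D|$. Their estimator of $\tau$ is the post-treatment mean of $Y_t-\widehat\alpha^\top W_{\mathcal Dt}$.

**Remark 1.** Call $\mu_0$ *generic* if it lies in no proper subspace spanned by control loadings. In that case the existence of $\alpha$ forces $M_{\mathcal D}$ to have rank $r$. Since $E[\lambda_t\mid W_{\mathcal Zt}]$ lies in the span of the proxies' loadings, the rank condition then forces $M_{\mathcal Z}$ to have rank $r$. Thus for generic $\mu_0$ the method requires an admissible split.

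To cover all choices of instruments and weighting at once, let $\mathcal M(\mathcal D)$ be the Gaussian model that keeps only what the proximal method assumes about an admissible split. In it, the errors of the treated unit and the donors have an arbitrary positive definite covariance matrix, which may change at treatment. They are independent of the proxies' errors, whose covariance matrix is also arbitrary. The proxies' post-treatment outcomes are discarded. The GMM estimators in Theorem 3 of Shi et al. (2021) are regular in this model.

**Theorem 1 (Efficiency bound for a split).** *Under Assumptions 1–2, fix an admissible split and a reference distribution. The smallest asymptotic variance of $\sqrt n(\widehat\tau-\tau)$ among estimators that are regular in $\mathcal M(\mathcal D)$ is*
$$V(\mathcal D)=\big(\sigma_0^2+\mu_0^\top\Gamma_{\mathcal D}^{-1}\mu_0\big)\big(1+\|\Delta\|^2+\Delta^\top\Gamma_{\mathcal Z}^{-1}\Delta\big).\tag{1}$$

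The proof is in Section A of the Supplementary Material. If a unit could fill both roles at no cost, (1) would become
$$V_0=\big(\sigma_0^2+\mu_0^\top\Gamma_{\mathcal E}^{-1}\mu_0\big)\big(1+\|\Delta\|^2+\Delta^\top\Gamma_{\mathcal F}^{-1}\Delta\big).$$
We define the *price of splitting* as $\min_{\mathcal D}V(\mathcal D)/V_0$, where the minimum is over admissible splits. The minimizing split may depend on the true parameters.

The donor and proxy *leverages* of unit $i$ are
$$h_i^{\mathcal E}=\mathbb 1(i\in\mathcal E)\,\frac{\mu_i^\top\Gamma_{\mathcal E}^{-1}\mu_i}{\sigma_i^2},\qquad h_i^{\mathcal F}=\mathbb 1(i\in\mathcal F)\,\frac{\mu_i^\top\Gamma_{\mathcal F}^{-1}\mu_i}{\sigma_i^2}.$$
A leverage equals one exactly when the unit is indispensable in that role.

**Assumption 3 (Leverage margin).** For some $\delta\in[0,1)$, we have $h_i^{\mathcal E}+h_i^{\mathcal F}\le1-\delta$ for all $i$.

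**Remark 2.** No bound larger than one guarantees an admissible split. Take $2r-1$ units, eligible for both roles, whose standardized loadings form an equal-norm tight frame. The leverages of each unit sum to $2r/(2r-1)$, and there are too few units for two spanning sets.

## 3 The price of splitting

### 3.1 Estimation without a split

We first show that $V_0$ can be attained up to a factor free of $r$ and $N$. The idea is to use every unit in each role for which it is eligible, and to remove the bias caused by the overlap. The correction is the variance estimator of Rao (1970), adapted to two projections. Cattaneo et al. (2018) use a similar diagonal dominance argument in linear regression.

Write $X_t=W_{\mathcal Et}$ and $Z_t=W_{\mathcal Ft}$, with pre-treatment covariance matrices $\Sigma_X$ and $\Sigma_Z$. Put
$$C=M_{\mathcal E}M_{\mathcal F}^\top,\qquad c=M_{\mathcal F}\mu_0,\qquad m=M_{\mathcal E}\Delta .$$
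Before treatment, $c=E[Z_tY_t]$, and $C$ agrees with $E[X_tZ_t^\top]$ except at the entries $(i,i)$ with $i\in\mathcal E\cap\mathcal F$. After treatment, $m=E[X_t]$.

Let the columns of $N_1$ and $N_2$ be bases of $\ker C^\top$ and $\ker C$. With $+$ denoting the Moore–Penrose inverse, define
$$\begin{aligned}
\alpha&=\Sigma_X^{-1}C(C^\top\Sigma_X^{-1}C)^{+}c,&\qquad K_1&=N_1(N_1^\top\Sigma_XN_1)^{-1}N_1^\top,\\
\gamma&=\Sigma_Z^{-1}C^\top(C\Sigma_Z^{-1}C^\top)^{+}m,& K_2&=N_2(N_2^\top\Sigma_ZN_2)^{-1}N_2^\top .
\end{aligned}$$
Let $\Lambda$ be the $\mathcal E\times\mathcal F$ matrix with entries $d_i$ at the positions $(i,i)$, $i\in\mathcal E\cap\mathcal F$, and zeros elsewhere. Choose the $d_i$ so that
$$\Theta=\alpha\gamma^\top-K_1\Lambda K_2\quad\text{satisfies}\quad\Theta_{ii}=0\ \text{ for all } i\in\mathcal E\cap\mathcal F.\tag{2}$$

We estimate $c$, $m$, $\Sigma_X$ and $\Sigma_Z$ by sample moments, and $C$ by the rank-$r$ estimator in Section B of the Supplementary Material. Substituting these estimates gives
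$$\widehat\tau=\frac1n\sum_{t>n}\big(Y_t-\widehat\alpha^\top X_t\big)-\frac1n\sum_{t\le n}\big(Y_t\,\widehat\gamma^\top Z_t-X_t^\top\widehat\Theta Z_t\big).\tag{3}$$

**Theorem 2 (Unsplit estimator).** *Under Assumptions 1–3 with $\delta>0$ and $r$ known, $\sqrt n(\widehat\tau-\tau)$ converges to a centered normal law. At a reference distribution, its variance is at most $6V_0/\delta$.*

### 3.2 Models in which every split is inefficient

In the following example the proxies need one unit from each of many pairs. The donors then cannot take differences within pairs, and they must cancel unwanted factors using ever larger weights.

**Example 1 (Layered pairs).** Fix $0\le\delta<1/4$, a number $\beta\in(2\delta,1/2)$ and an integer $L\ge1$. Put $q=\beta/(\beta-2\delta)$ and
$$n_0=1,\qquad n_1=\lceil1/(\beta-2\delta)\rceil,\qquad n_\ell=\lceil qn_{\ell-1}\rceil\quad(2\le\ell\le L).$$
Choose $\beta=\beta_0<\beta_1<\dots<\beta_L<1/2$ so close together that
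$$\prod_{\ell=1}^L\frac{\beta_\ell}{1-\beta_\ell}\le2\Big(\frac{\beta}{1-\beta}\Big)^L.\tag{4}$$

The factor space has two orthogonal blocks. The first has orthonormal basis $e_{\ell j}$, for $0\le\ell\le L$ and $1\le j\le n_\ell$. We call the span of the $e_{\ell j}$ for fixed $\ell$ *layer* $\ell$. The second block has orthonormal basis $g_{\ell j}$, for $1\le\ell\le L$ and $1\le j\le n_\ell$. Hence $r=1+2\sum_{\ell=1}^Ln_\ell$.

For each $\ell\ge1$, choose an equal-norm tight frame $u_{\ell1},\dots,u_{\ell n_\ell}$ in layer $\ell-1$, scaled so that
$$\sum_ju_{\ell j}u_{\ell j}^\top=\beta_{\ell-1}I\ \text{ on that layer},\qquad\|u_{\ell j}\|^2=\beta_{\ell-1}n_{\ell-1}/n_\ell .$$
Such a frame exists because $n_\ell\ge n_{\ell-1}$. All error variances equal one, and $k$ is a large constant. The controls are as follows.

- *Eligible for both roles:* for each $\ell\ge1$ and $j\le n_\ell$, a pair of units with loadings $g_{\ell j}+(\sqrt{1-\beta_\ell}\,e_{\ell j}\pm u_{\ell j})/\sqrt2$.
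- *Donor only:* one unit with loading $\sqrt{\beta_L}\,e_{Lj}$ for each $j\le n_L$, and two units with loading $kg_{\ell j}$ for each basis vector of the second block.
- *Proxy only:* two units with loading $ke_{\ell j}$ for each basis vector of the first block.

There are at most $4r$ controls.

**Theorem 3 (Lower bound).** *For sufficiently large $k$, Example 1 satisfies Assumption 3. For every $\Delta$ and every $\mu_0$ in a neighborhood of $e_{01}$, every admissible split satisfies*
$$V(\mathcal D)\ \ge\ \frac14\Big(\frac{1-\beta}{\beta}\Big)^L\,V_0 .$$

The proof is in Section C of the Supplementary Material. Almost every $\mu_0$ in the neighborhood is generic. By Remark 1 and Theorem 1, the bound then applies to the GMM estimator of Section 2 for every valid choice of donors, instruments and weight matrix. For $\delta>0$, estimator (3) has asymptotic variance at most $6V_0/\delta$ in the same models.

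### 3.3 A matching upper bound

In Example 1 the loss is multiplied by a constant at each layer, while the layers grow by a factor of about $1+2\delta/\beta$. The next theorem shows that no configuration makes a substantially worse trade. It is proved in Section D of the Supplementary Material.

**Theorem 4 (Partition theorem).** *Let $a_i,b_i\in\mathbb R^r$, $i\in[N]$, satisfy*
$$\sum_ia_ia_i^\top=\sum_ib_ib_i^\top=I,\qquad\|a_i\|^2+\|b_i\|^2\le1-\delta .$$
*Write $A_S=\sum_{i\in S}a_ia_i^\top$ and $B_S=\sum_{i\in S}b_ib_i^\top$.*

*(a) If $\delta\ge0$, some $\mathcal D\subseteq[N]$ satisfies $\det A_{\mathcal D}\det B_{\mathcal D^c}\ge(2e)^{-2r}$.*

*(b) If $\delta>0$, there is a random set $\mathcal D\subseteq[N]$ such that $A_{\mathcal D}$ and $B_{\mathcal D^c}$ are always invertible and*
$$E\big[A_{\mathcal D}^{-1}\big]\preceq\kappa I,\qquad E\big[B_{\mathcal D^c}^{-1}\big]\preceq\kappa I,\qquad\kappa=32\,\delta^{-2}(40r)^{16/\delta}.$$

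Part (a) is a consequence of the capacity method of Gurvits (2008). Part (b) is the new statement. To apply it to a single frame, take $a_i=b_i$ and compute traces. Every Parseval frame in $\mathbb R^r$ with squared norms at most $(1-\delta)/2$ then splits into two frames with lower bounds at least $1/(2r\kappa)$, whatever the number of vectors.

Let $P(r,\delta)$ be the supremum of the price of splitting over all reference distributions with at most $r$ factors that satisfy Assumptions 1–3. The supremum ranges over all $N$, $\mathcal E$ and $\mathcal F$. Theorems 3 and 4 combine as follows; see Section E of the Supplementary Material.

**Theorem 5 (Worst-case price).**

*(a) At $\delta=0$,*
$$4^{\lfloor(r-1)/10\rfloor-1}\le P(r,0)\le(2e)^{2r}.$$

*(b) For $0<\delta<1$, we have $P(r,\delta)\le2^{10}\delta^{-4}(40r)^{32/\delta}$.*

*(c) For $0<\delta<1/4$, we have $\liminf_{r\to\infty}\log P(r,\delta)/\log r>0$. For $0<\delta\le1/20$,*
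$$\frac1{10\,\delta}\ \le\ \liminf_{r\to\infty}\frac{\log P(r,\delta)}{\log r}\ \le\ \limsup_{r\to\infty}\frac{\log P(r,\delta)}{\log r}\ \le\ \frac{32}{\delta}.$$

**Remark 3.** For $\delta>1/2$, known results bound the price uniformly in $r$. Theorem 1.2 of Bownik et al. (2019) concerns independent two-valued random vectors $v_i$ with $\sum_iE[v_iv_i^\top]=I$ and $E\|v_i\|^2\le\epsilon<1/2$. It gives a realization with $\|\sum_iv_iv_i^\top\|\le1+2\sqrt{\epsilon(1-\epsilon)}$. Let $v_i$ equal $\sqrt2(a_i,0)$ or $\sqrt2(0,b_i)$ with equal probabilities, and make unit $i$ a donor in the second case. This yields $P(r,\delta)\le\{1/2-\sqrt{\delta(1-\delta)}\}^{-2}$.

## 4 Discussion

We have determined, up to a constant in the exponent, the worst-case precision lost by separating donors from proxies when the leverage margin is small. Better donor selection cannot remove this loss, because the lower bound holds for the split chosen with knowledge of the true parameters. Better instruments cannot remove it either, because it holds for the efficiency bound. When errors are independent across controls and the margin is positive, letting the two roles overlap removes the dependence on the number of factors.

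The results have limitations. First, the constants $1/10$ and $32$ are far apart, and we do not decide whether the price is bounded for $1/4\le\delta\le1/2$. Second, Example 1 uses both donor-only and proxy-only units. Our upper bounds cover the case $\mathcal E=\mathcal F$, but we claim no lower bound there. Third, estimator (3) needs $r$ and relies on independence across controls, whereas a split tolerates dependence within each group. Finally, we compare asymptotic variances of consistent estimators. We do not study finite samples, in which a slightly biased split may be preferable, and Theorem 4 does not provide an efficient selection algorithm.

## Supplementary Material

### A. Proof of Theorem 1

We exhibit a least favorable submodel. Let $O_t=(Y_t,W_{\mathcal Dt}^\top)^\top$, with loading matrix $M$ and diagonal error covariance matrix $\Omega$. Let $\iota$ be its first coordinate vector. Put
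$$\alpha_i=\mu_i^\top\Gamma_{\mathcal D}^{-1}\mu_0/\sigma_i^2\quad(i\in\mathcal D),\qquad\gamma_j=\mu_j^\top\Gamma_{\mathcal Z}^{-1}\Delta/\sigma_j^2\quad(j\in\mathcal Z),$$
and let $w=(1,-\alpha^\top)^\top$ and $v=\Omega w$. Then
$$M^\top w=0,\qquad s^2:=w^\top v=\sigma_0^2+\mu_0^\top\Gamma_{\mathcal D}^{-1}\mu_0,\qquad v=s^2\iota-M\Gamma_{\mathcal D}^{-1}\mu_0 .$$
Put $\widetilde\Delta=\Delta+\Gamma_{\mathcal Z}^{-1}\Delta$ and $H=\widetilde\Delta^\top\Delta$. Before treatment, $\gamma^\top W_{\mathcal Zt}$ has variance $H$, and its covariance with $W_{\mathcal Zt}$ is $\widetilde\Delta^\top M_{\mathcal Z}^\top$.

For small $\theta$, replace $O_t$ by $O_t-\theta v\gamma^\top W_{\mathcal Zt}$ before treatment and by $O_t+\theta v$ after treatment. The pre-treatment covariance with $W_{\mathcal Zt}$ becomes $M_\theta M_{\mathcal Z}^\top$, where $M_\theta=M-\theta v\widetilde\Delta^\top$. In both periods, the covariance matrix of the new vector minus $M_\theta M_\theta^\top$ remains positive definite.

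The matrix $(M,\iota)$ has full column rank, and its column space contains $v$. Hence $(M_\theta,\iota)$ has the same column space for small $\theta$, and there are unique smooth $\Delta_\theta$ and $\tau_\theta$ with
$$M\Delta+\tau\iota+\theta v=M_\theta\Delta_\theta+\tau_\theta\iota .$$
The perturbed law therefore lies in $\mathcal M(\mathcal D)$. Multiplying by $w^\top$ gives $\tau_\theta=\tau+\theta s^2(1+\widetilde\Delta^\top\Delta_\theta)$, whose derivative at zero is $s^2(1+H)$.

The covariance matrix of $O_t$ sends $w$ to $v$, and so does its pre-treatment conditional covariance matrix given $W_{\mathcal Zt}$. The Fisher information for $\theta$ is thus $s^2$ per post-treatment period and $s^2H$ per pre-treatment period. By the convolution theorem (van der Vaart 1998, Chapter 8), a regular estimator has asymptotic variance at least
$$\frac{\{s^2(1+H)\}^2}{s^2(1+H)}=V(\mathcal D).$$

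For attainment, use (3) with $\mathcal E=\mathcal D$ and $\mathcal F=\mathcal Z$. There is no overlap, so $\Theta=\alpha\gamma^\top$ and Assumption 3 is not needed. The estimator is a locally smooth function of sample moments that returns $\tau$ at the population moments of $\mathcal M(\mathcal D)$. It is therefore regular. By (5) below, its asymptotic variance is $s^2+s^2H$. ∎

### B. Proof of Theorem 2

*Solvability of (2).* The population coefficients are equivariant under rescaling of the controls, so in computing with them we may take $\sigma_i=1$ for $i\ge1$. Then $\alpha$ and $\gamma$ are the minimum-norm solutions of $M_{\mathcal E}^\top\alpha=\mu_0$ and $M_{\mathcal F}^\top\gamma=\Delta$. The matrices $K_1$ and $K_2$ are the orthogonal projections onto $\ker M_{\mathcal E}^\top$ and $\ker M_{\mathcal F}^\top$.

Equation (2) reads $Qd=(\alpha_i\gamma_i)_i$, where $Q_{ij}=(K_1)_{ij}(K_2)_{ij}$ for $i,j\in\mathcal E\cap\mathcal F$. Fix $i$ and put
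$$u=\sqrt{(1-h_i^{\mathcal E})(1-h_i^{\mathcal F})},\qquad v=\sqrt{h_i^{\mathcal E}h_i^{\mathcal F}}.$$
Then $Q_{ii}=u^2$. Any orthogonal projection $K$ satisfies $\sum_{j\ne i}K_{ij}^2=K_{ii}(1-K_{ii})$, so Cauchy–Schwarz gives $\sum_{j\ne i}|Q_{ij}|\le uv$. Assumption 3 gives $u^2-v^2\ge\delta$. Hence
$$u^2-uv=\frac{u}{u+v}(u^2-v^2)\ge\frac\delta2,$$
and Gershgorin's theorem gives $Q\succeq(\delta/2)I$.

*Estimation of $C$.* We follow the identification argument of Anderson and Rubin (1956). Fix $i\in\mathcal E\cap\mathcal F$. Apply Lemma D.2 to the vectors (11). Since $p_i<1$ there, some disjoint $r$-element sets $J\subseteq\mathcal E\setminus\{i\}$ and $J'\subseteq\mathcal F\setminus\{i\}$ have $C_{JJ'}=M_JM_{J'}^\top$ invertible. For every such pair,
$$C_{ii}=C_{iJ'}C_{JJ'}^{-1}C_{Ji},$$
and the right side involves only covariances of distinct units.

Estimate $C_{ii}$ by the sample version of this formula, using the disjoint pair with the largest absolute sample determinant. With probability tending to one, that pair has a nonzero population determinant. Estimate the other entries of $C$ by sample covariances, and let $\widehat C$ be a best rank-$r$ approximation to the resulting matrix. Then $\widehat C-C=O_p(n^{-1/2})$. The coefficients in (2) are smooth in $(C,c,m,\Sigma_X,\Sigma_Z)$ when $C$ is restricted to rank $r$. They are therefore estimated at the same rate.

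*Expansion.* Hold the estimated coefficients fixed in (3) and replace the sample moments by their expectations. We have $m=C\gamma$, $c=C^\top\alpha$, $\alpha^\top C\gamma=\mu_0^\top\Delta$, $K_1C=0$, $CK_2=0$ and $\widehat\Theta_{ii}=0$. The result is therefore
$$\tau+(\widehat\alpha-\alpha)^\top C(\widehat\gamma-\gamma)-\operatorname{tr}\{\widehat\Lambda^\top(\widehat K_1-K_1)C(\widehat K_2-K_2)\}=\tau+O_p(n^{-1}).$$
Products of coefficient errors and centered sample moments are also $O_p(n^{-1})$. With $\zeta_t=\varepsilon_{0t}-\alpha^\top\varepsilon_{\mathcal Et}$, it follows that
$$\widehat\tau-\tau=\frac1n\sum_{t>n}\zeta_t-\frac1n\sum_{t\le n}\big(\zeta_t\Delta^\top\lambda_t+\varepsilon_{0t}\gamma^\top\varepsilon_{\mathcal Ft}-\varepsilon_{\mathcal Et}^\top\Theta\varepsilon_{\mathcal Ft}\big)+O_p(n^{-1}).\tag{5}$$
The summands are centered by Assumption 2 and (2), so the central limit theorem applies.

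*Variance.* At a reference distribution the three pre-treatment terms in (5) are uncorrelated, and the last has variance at most $2\|\Theta\|_F^2$. Because $K_1\alpha=0$,
$$\|\Theta\|_F^2=\|\alpha\|^2\|\gamma\|^2+d^\top Qd\le(1+2/\delta)\|\alpha\|^2\|\gamma\|^2 .$$
The asymptotic variance is thus at most
$$(\sigma_0^2+\|\alpha\|^2)(1+\|\Delta\|^2)+\sigma_0^2\|\gamma\|^2+(2+4/\delta)\|\alpha\|^2\|\gamma\|^2 .$$
Since $V_0=(\sigma_0^2+\|\alpha\|^2)(1+\|\Delta\|^2+\|\gamma\|^2)$, this is at most $6V_0/\delta$. ∎

### C. Proof of Theorem 3

*Leverages.* Cross terms involving $u_{\ell j}$ cancel within each pair. The compression of $\Gamma_{\mathcal E}$ to the first block is therefore diagonal, with entry $\beta$ on layer $0$ and entry $1$ elsewhere. For the same reason, $\Gamma_{\mathcal E}e_{01}=\beta e_{01}$.

As $k\to\infty$, the matrix $\Gamma_{\mathcal E}^{-1}$ tends to the inverse of this compression, extended by zero on the second block. Likewise, $\Gamma_{\mathcal F}^{-1}$ tends to $I/2$ on the second block, extended by zero on the first. For a paired unit at layer $\ell$, the sum of the two leverages therefore tends to
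$$1-\tfrac12\big(\beta_1-1/n_1\big)\quad(\ell=1),\qquad1-\tfrac12\big(\beta_\ell-\beta_{\ell-1}n_{\ell-1}/n_\ell\big)\quad(\ell\ge2).$$
Both are strictly less than $1-\delta$. Indeed, $1/n_1\le\beta-2\delta<\beta_1-2\delta$, and $\beta_\ell-\beta_{\ell-1}/q>\beta(1-1/q)=2\delta$.

A unit with loading $\sqrt{\beta_L}\,e_{Lj}$ has limiting leverage $\beta_L<1/2$. Each remaining unit has one role and an identical twin, so its leverage is at most $1/2$. Assumption 3 thus holds for large $k$.

*The bound.* Fix an admissible split. The only units in $\mathcal F$ that load on $g_{\ell j}$ are the two members of pair $(\ell,j)$. At least one of them is a proxy, so at most one is a donor.

Define a vector $f=f_0+\dots+f_L$ in the first block, with $f_\ell$ in layer $\ell$, by
$$f_0=e_{01},\qquad e_{\ell j}^\top f_\ell=\pm\frac{u_{\ell j}^\top f_{\ell-1}}{\sqrt{1-\beta_\ell}} .$$
Choose each sign so that $f$ is orthogonal to the donor in pair $(\ell,j)$, and choose it arbitrarily if the pair has no donor. By tightness,
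$$\|f_\ell\|^2=\frac{\beta_{\ell-1}}{1-\beta_\ell}\|f_{\ell-1}\|^2 .$$
The only donors that can fail to be orthogonal to $f$ are those with loadings $\sqrt{\beta_L}\,e_{Lj}$. Writing $\chi=\{(1-\beta)/\beta\}^L$ and using (4),
$$f^\top\Gamma_{\mathcal D}f=\beta_L\|f_L\|^2=\beta\prod_{\ell=1}^L\frac{\beta_\ell}{1-\beta_\ell}\le\frac{2\beta}{\chi}.$$
Since $e_{01}^\top f=1$, Cauchy–Schwarz gives $e_{01}^\top\Gamma_{\mathcal D}^{-1}e_{01}\ge\chi/(2\beta)$. At $\mu_0=e_{01}$, therefore,
$$\frac{1+\mu_0^\top\Gamma_{\mathcal D}^{-1}\mu_0}{1+\mu_0^\top\Gamma_{\mathcal E}^{-1}\mu_0}\ge\frac{\chi/(2\beta)}{1+1/\beta}>\frac\chi3 .$$
There are finitely many splits, so this ratio exceeds $\chi/4$ for all admissible splits on a neighborhood of $e_{01}$. Finally, $\Gamma_{\mathcal Z}\preceq\Gamma_{\mathcal F}$, so the second factor of $V(\mathcal D)$ is at least that of $V_0$. ∎

### D. Proof of Theorem 4

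We sample two disjoint bases with probability proportional to their squared volumes, after down-weighting the units that would be used too often. Lemma D.3 shows that the resulting distribution is well conditioned relative to the weighted frames. Lemma D.4 shows that no weight is very small. The idea of exploiting slack in the marginals of such a distribution appears in the work of Kahn and Kayll (1997) on random matchings.

#### D.1 Preliminaries and part (a)

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. A stable polynomial in one variable has only real roots. We use the following facts, in which the resulting polynomial may also be identically zero. See Wagner (2011) for a survey.

- **(S1)** If the matrices $G_i$ are positive semidefinite, then $\det(\sum_ix_iG_i)$ is stable and has nonnegative coefficients.
- **(S2)** Taking products and fixing a variable at a real value preserve stability.
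- **(S3)** Deleting all monomials of degree at least two in a chosen variable preserves stability. This follows from the symbol criterion of Borcea and Brändén (2009), since the operation sends $(x+y)^j$ to the stable polynomial $y^{j-1}(y+jx)$.
- **(S4)** If $f$ is stable and has degree at most one in each variable, then $\partial_if\,\partial_jf\ge f\,\partial_i\partial_jf$ at every real point (Brändén 2007).

Write $[f]$ for the polynomial obtained by applying (S3) to each variable indexed by a unit. Put
$$A_S(x)=\sum_{i\in S}x_ia_ia_i^\top,\qquad A(x)=A_{[N]}(x),\qquad x^S=\prod_{i\in S}x_i,$$
and define $B_S(x)$ and $B(x)$ in the same way. The first lemma is a version of the induction in Gurvits (2008).

**Lemma D.1.** *Let $(a_i)_{i\in S}$ and $(b_i)_{i\in S}$ be vectors in two Euclidean spaces, with $m_i=\|a_i\|^2+\|b_i\|^2\le1$. Let $G,G'\succeq0$ satisfy $G+A_S=I$ and $G'+B_S=I$. Then for all positive $y$,*
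$$\big[\det(G+A_S(y))\det(G'+B_S(y))\big]\ge\prod_{i\in S}(y_i/e)^{m_i}.$$

*Proof.* Before truncation, the polynomial is stable and has nonnegative coefficients. At $y=\mathbf 1$ it has value $1$ and gradient $(m_i)$. The weighted AM–GM inequality shows that it is at least $\prod_iy_i^{m_i}$.

We truncate one variable at a time, keeping stability by (S3). It suffices to prove the following claim. If $f(y)=f_0+f_1y+\cdots$ is real-rooted with nonnegative coefficients, and $f(y)\ge cy^m$ for all $y>0$ with $c>0$ and $0\le m\le1$, then
$$f_0+f_1y\ge c(y/e)^m\quad\text{for all }y>0 .$$

If $m=0$, then $f_0\ge c$. If $f_0=0$, letting $y\to0$ gives $m=1$ and $f_1\ge c$. In the remaining case $f$ is nonconstant and has negative roots. Hence $f_1>0$ and $f(y)\le f_0\exp(f_1y/f_0)$. At $y_*=mf_0/f_1$ this gives $cy_*^m\le f_0e^m$. Therefore
$$f_0+f_1y=f_0(1+my/y_*)\ge f_0(y/y_*)^m\ge c(y/e)^m.\qquad∎$$

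Return to the vectors of Theorem 4, for which $\sum_im_i=2r$. By Cauchy–Binet,
$$\Phi(x):=[\det A(x)\det B(x)]=\sum_{J\cap J'=\emptyset}\det A_J\,\det B_{J'}\;x^{J\cup J'},$$
where $|J|=|J'|=r$. Lemma D.1 gives
$$\Phi(x)\ge e^{-2r}\prod_ix_i^{m_i}.\tag{6}$$
Each disjoint pair $(J,J')$ extends to $2^{N-2r}$ partitions. Hence
$$\sum_{\mathcal D\subseteq[N]}\det A_{\mathcal D}(x)\det B_{\mathcal D^c}(x)=2^{N-2r}\Phi(x).\tag{7}$$
At $x=\mathbf 1$, the average of the $2^N$ terms in (7) is at least $(2e)^{-2r}$. This proves part (a).

#### D.2 Choice of weights

Now suppose $\delta>0$ and put $\eta=\delta/2\le1/2$. For positive $x$, draw $(J,J')$ with probability proportional to its term in $\Phi(x)$. Let
$$p_i=\Pr(i\in J\cup J')=x_i\partial_i\log\Phi(x).$$

**Lemma D.2.** *There is $x\in(0,1]^N$ such that $p_i\le1-\eta$ for all $i$, with equality whenever $x_i<1$.*

*Proof.* Write $x_i=e^{-z_i}$ and minimize $\log\Phi(x)+(1-\eta)\sum_iz_i$ over $z\ge0$. By (6) and $m_i\le1-2\eta$, the objective is at least $-2r+\eta\sum_iz_i$, so a minimizer exists. The partial derivative in $z_i$ is $1-\eta-p_i$. At the minimizer it is nonnegative, and it vanishes if $z_i>0$. ∎

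We fix this $x$ and the corresponding $z$. Since $\sum_ip_i=2r$, at most $4r$ of the $z_i$ are positive.

#### D.3 Conditioning relative to the weighted frames

Define the matrix polynomial
$$\Psi(x)=[\operatorname{adj}A(x)\,\det B(x)]=\sum_{|J'|=r}x^{J'}\det B_{J'}\;\operatorname{adj}A_{[N]\setminus J'}(x).$$
Put $R=\Psi(x)/\Phi(x)$, which is positive semidefinite. Define $R'$ by exchanging the two frames.

**Lemma D.3.** *We have $R\preceq4\eta^{-2}A(x)^{-1}$ and $R'\preceq4\eta^{-2}B(x)^{-1}$.*

*Proof.* Let $\Phi_i$ and $\Psi_i$ be obtained from $\Phi$ and $\Psi$ by setting $x_i=0$. Put
$$\pi_i=\Phi_i/\Phi=1-p_i\ge\eta,\qquad R_i=\Psi_i/\Phi_i,\qquad E_i=R_i-R .$$
We need three facts.

First, $E_i\succeq0$. For any vector $u$, the polynomial
$$\Phi(x)+\xi\,u^\top\Psi(x)u=[\det(\xi uu^\top+A(x))\det B(x)]$$
is stable in $(\xi,x)$ and has degree at most one in each variable. By (S4) at $\xi=0$, the ratio $u^\top\Psi u/\Phi$ is nonincreasing in $x_i$.

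Second, both $\Phi$ and $\Psi$ are affine in $x_i$, so
$$x_i\partial_iR=(R-\pi_iR_i)-p_iR=-\pi_iE_i .$$
Since $R$ is homogeneous of degree $-1$, Euler's identity gives
$$\sum_i\pi_iE_i=R.\tag{8}$$

Third, the row vector $a_i^\top\operatorname{adj}(G+x_ia_ia_i^\top)$ does not depend on $x_i$, for any matrix $G$. Apply this to the identity $A_S(x)\operatorname{adj}A_S(x)=\det A_S(x)\,I$ with $S=[N]\setminus J'$. Summing over $J'$ with weights $x^{J'}\det B_{J'}$ gives $\sum_ix_ia_ia_i^\top\Psi_i=\Phi I$. The matrix determinant lemma gives $x_ia_i^\top\Psi_ia_i=\Phi\Pr(i\in J)$. Thus
$$\sum_i\pi_ix_ia_ia_i^\top R_i=I,\qquad\pi_ix_ia_i^\top E_ia_i\le\pi_ix_ia_i^\top R_ia_i\le1.\tag{9}$$

Replacing every $a_i$ by $Ta_i$, for an invertible $T$, leaves the $p_i$ unchanged and replaces $R$ by $T^{-\top}RT^{-1}$. The three facts remain valid, so we may assume that $A(x)=I$. Let $u$ be a unit eigenvector for the largest eigenvalue $\rho$ of $R$. By (9),
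$$1=\rho\sum_i\pi_ix_i(u^\top a_i)^2+\sum_i\pi_ix_i(u^\top a_i)(a_i^\top E_iu).$$
The first term is at least $\eta\rho$. By Cauchy–Schwarz for the forms $E_i$, followed by (9) and (8), the second term has absolute value at most
$$\sum_i\sqrt{x_i}\,|u^\top a_i|\,\big(\pi_iu^\top E_iu\big)^{1/2}\le\Big(\sum_i\pi_iu^\top E_iu\Big)^{1/2}=\sqrt\rho .$$
Hence $\eta\rho\le1+\sqrt\rho$, which implies $\rho\le4/\eta^2$. The proof for $R'$ is the same. ∎

#### D.4 The weights are at least inverse polynomial

**Lemma D.4.** *For every $i$, we have $x_i\ge(40r)^{-8/\eta}$.*

*Proof.* Put $w=\log(8/\eta^2)$. Fix $s>0$ and let $S=\{i:z_i\ge s\}$. Steps 1 and 2 establish
$$\eta\sum_{i\in S}(z_i-s-w)_+\ \le\ 2|S|+\sum_{i\in S}(s+w-z_i)_+ .\tag{10}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of $(a_i)_{i\in S}$ and $(b_i)_{i\in S}$. The matrices $G=\Pi-A_S$ and $G'=\Pi'-B_S$ are positive semidefinite and have rank at most $|S|$. Consider
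$$\widetilde\Phi(\xi)=\big[\det(\xi G+A(x))\det(\xi G'+B(x))\big],$$
where the truncation acts only on $x$. We bound $\widetilde\Phi(\xi)/\Phi$ from both sides at $\xi=e^{-s-w}$.

*Step 1: upper bound.* Units outside $S$ have $x_i>e^{-s}$, so $G\preceq I-A_S\preceq e^sA(x)$. Lemma D.3 and the rank bound give $\operatorname{tr}(RG)\le4\eta^{-2}e^s|S|$. The same bound holds for $\operatorname{tr}(R'G')$.

By (S1)–(S3), $\widetilde\Phi$ is real-rooted in $\xi$. It has nonnegative coefficients, its constant term is $\Phi>0$, and its logarithmic derivative at zero is $\operatorname{tr}(RG)+\operatorname{tr}(R'G')$. Therefore
$$\log\{\widetilde\Phi(\xi)/\Phi\}\le\xi\cdot8\eta^{-2}e^s|S|=|S| .$$

*Step 2: lower bound.* Expand both determinants in the variables outside $S$. Suppose that $J_0\subseteq S^c$ indexes linearly independent vectors $a_i$, and let $U$ be the orthogonal complement of their span. The coefficient of $x^{J_0}$ in the first determinant is their Gram determinant times
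$$\det\{(\xi G+A_S(x))|_U\},$$
where $|_U$ denotes compression to $U$. For dependent vectors the coefficient is zero. The second determinant has the same expansion, with a set $J_0'$ and a subspace $U'$.

Thus $\widetilde\Phi(\xi)$ is a sum of nonnegative terms indexed by disjoint pairs $(J_0,J_0')$. At $\xi=0$, such a term equals
$$\Phi\cdot\Pr(J\setminus S=J_0,\ J'\setminus S=J_0').$$

Fix a pair of positive probability. Then $A_S|_U$ is positive definite, and hence so is $\Pi|_U$. Put $T=(\Pi|_U)^{-1/2}$. For $i\in S$, let $\bar a_i$ be the image under $T$ of the projection of $a_i$ onto $U$, and let $\bar G=T(G|_U)T$. Then
$$\bar G+\sum_{i\in S}\bar a_i\bar a_i^\top=I_U,\qquad\|\bar a_i\|\le\|a_i\|,$$
where the inequality follows from $a_ia_i^\top\preceq\|a_i\|^2\Pi$. Define $\bar b_i$ and $\bar G'$ in the same way, and put $\bar m_i=\|\bar a_i\|^2+\|\bar b_i\|^2\le1-2\eta$.

Let $y_i=x_i/\xi$ for $i\in S$. The ratio of our term at $\xi$ to the same term at $0$ is $F_1(y)/F_0(y)$, where
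$$F_1(y)=[\det(\bar G+\bar A_S(y))\det(\bar G'+\bar B_S(y))],\qquad F_0(y)=[\det\bar A_S(y)\det\bar B_S(y)].$$
Lemma D.1 gives
$$\log F_1(y)\ge-|S|+\sum_{i\in S}\bar m_i\log y_i .$$
The function $\log F_0$ is convex in $\log y$. Its gradient in these coordinates at our point consists of the conditional probabilities $\bar p_i=\Pr(i\in J\cup J'\mid J_0,J_0')$. Also $F_0(\mathbf 1)\le1$. Hence
$$\log F_0(y)\le\sum_{i\in S}\bar p_i\log y_i .$$

Discard the terms of probability zero and apply Jensen's inequality over $(J_0,J_0')$. Since $-\log y_i=z_i-s-w$, we obtain
$$\log\{\widetilde\Phi(\xi)/\Phi\}\ge E\log\frac{F_1(y)}{F_0(y)}\ge-|S|+\sum_{i\in S}(p_i-E\bar m_i)(z_i-s-w).$$
For $i\in S$, Lemma D.2 gives $p_i=1-\eta$, so $\eta\le p_i-E\bar m_i\le1$. Together with Step 1, this proves (10).

*Step 3: integration over scales.* Put $\theta=\eta/8$ and $\Xi=\sum_{i:z_i>0}e^{\theta z_i}$. Multiply (10) by $e^{\theta s}$ and integrate over $s>0$. With $v=\theta(z_i-w)_+$, and using $e^v\ge2v$,
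$$\int_0^\infty(z_i-s-w)_+e^{\theta s}\,ds=\frac{e^v-1-v}{\theta^2}\ge\frac{\tfrac12e^{\theta(z_i-w)}-1}{\theta^2}.$$
On the right side, a unit with $z_i>0$ contributes at most $(2/\theta+w^2/2)e^{\theta z_i}$. There are at most $4r$ such units. After multiplying by $\theta^2/\eta$, we find
$$\Big(\frac12e^{-\theta w}-\frac14-\frac{\eta w^2}{128}\Big)\Xi\le4r .$$

On $0<\eta\le1/2$, the product $\theta w$ is largest at $\eta=1/2$, where it is below $0.22$. The product $\eta w^2$ is largest when $w=4$, where it is below $6.2$. The bracket therefore exceeds $1/10$, and $\Xi\le40r$. Hence $e^{\theta z_i}\le40r$ for every $i$. ∎

#### D.5 Proof of part (b)

Draw $\mathcal D$ with probability proportional to its term in (7). Cauchy–Binet gives
$$\operatorname{adj}A_{\mathcal D}(x)=\sum_{J\subseteq\mathcal D,\ |J|=r-1}x^J\operatorname{adj}A_J .$$
The counting argument that led to (7) then yields
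$$\sum_{\mathcal D}\operatorname{adj}A_{\mathcal D}(x)\,\det B_{\mathcal D^c}(x)=2^{N-2r+1}\Psi(x).$$
Every term is positive semidefinite, so $E[A_{\mathcal D}(x)^{-1}]\preceq2R$. Since $x_i\le1$, Lemmas D.3 and D.4 give
$$E[A_{\mathcal D}^{-1}]\preceq2R\preceq8\eta^{-2}A(x)^{-1}\preceq8\eta^{-2}(40r)^{8/\eta}I=\kappa I .$$
The same argument applies to $B_{\mathcal D^c}$. ∎

### E. Proof of Theorem 5

*Upper bounds.* Apply Theorem 4 to
$$a_i=\mathbb 1(i\in\mathcal E)\,\Gamma_{\mathcal E}^{-1/2}\mu_i/\sigma_i,\qquad b_i=\mathbb 1(i\in\mathcal F)\,\Gamma_{\mathcal F}^{-1/2}\mu_i/\sigma_i .\tag{11}$$
Their squared norms are the two leverages. A unit assigned to a role for which it is ineligible contributes nothing there, so it can be moved to the other role without loss.

The eigenvalues of $A_{\mathcal D}$ and $B_{\mathcal Z}$ are at most one. Theorem 4(a) therefore gives a split with
$$\frac{V(\mathcal D)}{V_0}\le\frac1{\lambda_{\min}(A_{\mathcal D})\,\lambda_{\min}(B_{\mathcal Z})}\le(2e)^{2r}.$$
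For the random split of Theorem 4(b), divide each factor of (1) by the corresponding factor of $V_0$. Each ratio has expectation at most $\kappa$. For some split their sum is at most $2\kappa$, and their product is then at most $\kappa^2$. This proves the upper bounds in (a)–(c).

*Lower bounds.* For $\delta=0$, take $\beta=1/5$ in Example 1. Then $n_\ell=5$ for $\ell\ge1$ and $r=1+10L$. By Theorem 3 the price is at least $4^{L-1}$. Since $P(r,0)$ is nondecreasing in $r$ and at least one, (a) follows.

For $0<\delta<1/4$ we have $q>1$, and Example 1 has $O(q^L)$ factors as $L\to\infty$. Theorem 3 gives
$$\liminf_{r\to\infty}\frac{\log P(r,\delta)}{\log r}\ \ge\ \frac{\log\{(1-\beta)/\beta\}}{\log\{\beta/(\beta-2\delta)\}}\ >\ 0 .$$
If $\delta\le1/20$, take $\beta=1/5$. By convexity, $-\log(1-10\delta)\le20\delta\log2$. The displayed ratio is then at least $1/(10\delta)$. ∎
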